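# The Actuation Complexity of Gray-Box Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gray-box feedback optimization controller steers a nonlinear plant using output measurements and an inexact input-output sensitivity. We determine how many actuations this takes when the sensitivity error lies in an arbitrary compact star-shaped set $\mathcal E$. For $L$-smooth nonconvex objectives with initial gap $\Delta$, sufficiently many inputs, and precise measurements, the minimax number of actuations needed to reach gradient norm $\varepsilon$ is of order $(1+Q)L\Delta/\varepsilon^2$. Here $Q$ counts the forward products $E^\top x$ needed to estimate one adjoint product $E\lambda$, for $E\in\mathcal E$, to accuracy of order $\varepsilon$. The constants are universal, and the lower bound covers all randomized controllers. We evaluate $Q$ for several classes of errors. It is proportional to the number of uncertain inputs for a norm ball, but admits dimension-free bounds for sparse, spatially decaying, and nearly reciprocal errors. For convex symmetric sets, its high-accuracy limit depends only on the linear span of $\mathcal E$. The long-run value of a model is therefore determined by the structure of its error rather than by the size of that error.

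## I. Introduction

Feedback optimization adjusts the inputs of a running plant until its steady state is optimal. Each adjustment takes time and disturbs operation, so the number of actuations is the main cost. An exact sensitivity matrix makes this number independent of the input dimension. A controller that only evaluates the objective pays a factor proportional to that dimension. Most applications lie between these cases: a model exists, and something is known about how it can be wrong.

### A. Related Work

He, Bolognani, Muehlebach, and Dörfler [1] study this intermediate regime. Their controller mixes a model-based gradient with a zeroth-order estimate. With $p$ inputs and a bounded sensitivity error, it drives the average squared gradient norm to $\mathcal O(p/T^{1/3})$ in $T$ steps, which corresponds to $\mathcal O(p^3\varepsilon^{-6})$ actuations. Two-point methods ignore the model and need $\mathcal O(p\varepsilon^{-2})$ evaluations [2]. Other approaches learn the sensitivity recursively [3] or track the unknown part of the gradient from function values [4].

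Lower bounds are known at the two extremes. In high dimension, $\Omega(\varepsilon^{-2})$ gradients are necessary [5]. Xia and Yuan [6] show that $\Omega(p\varepsilon^{-2})$ exact function values are necessary, even for randomized algorithms. Peng, Tang, and Jia [7] prove the same order for deterministic algorithms that may also buy directional derivatives, and leave the randomized case open. These results do not address vector outputs or inexact models.

Numerical linear algebra studies what matrix-vector products reveal about one fixed matrix. Examples include sparse Jacobians [8], decaying matrices [9], structured recovery [10], [11], and computation without an adjoint [12]. We use several probing ideas from this literature.

### B. Motivation

The chain rule multiplies the sensitivity by a vector in the output space. An experiment multiplies its transpose by a vector in the input space. The purpose of a model is to bridge this mismatch, and a norm bound on the model error says little about how well it does so.

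We therefore ask for the optimal actuation count as a function of the whole uncertainty set. An obvious strategy estimates one gradient, takes a step, and starts again. A better controller might spread the cost of probing over many steps, for example by learning the sensitivity along its trajectory. Deciding whether this is possible requires a lower bound that works for every uncertainty set.

### C. Contributions

- We prove that the minimax actuation count is the product of the first-order iteration count and the cost of a single linear estimation problem (Theorems 1 and 2). In the worst case, reusing information across iterations does not improve the order of the cost.
- For convex symmetric sets, we show that deterministic, nonadaptive probing is optimal at high accuracy up to a logarithmic factor (Theorem 3).
- We obtain matching bounds for specific error structures (Theorem 4). For example, a bounded-degree network that violates reciprocity on $n_e$ links costs $\Theta(\min\{\sqrt{n_e}\,\varepsilon^{-2},\varepsilon^{-4}\})$ actuations, however large the network is.
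- As a by-product, we prove the randomized lower bound left open in [7] (Corollary 1).

Section II states the problem and Section III gives the controller. Section IV contains the main bounds, which Section V evaluates for structured errors. Proofs are in the appendix.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

We consider the static problem of [1],

$$\min_u\ f(u),\qquad f(u)=\Phi(u,h(u)).$$

The cost $\Phi$ is known. The steady-state map $h:\mathbb R^{p+m}\to\mathbb R^q$, which includes the effect of a fixed disturbance, is unknown. Its sensitivity $H(u)\in\mathbb R^{(p+m)\times q}$ is the transposed Jacobian, so

$$\nabla f=\nabla_u\Phi+H\nabla_y\Phi .$$

The model error affects the first $p$ inputs, and $m\ge0$ further inputs are modeled accurately. Norms are Euclidean or spectral unless indicated otherwise.

**Assumption 1.** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

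**Assumption 2.** We have $\|\nabla_y\Phi\|\le1$. For a known $B>0$, we have $\|H\|\le B$, and both $H$ and $\nabla\Phi$ are $B$-Lipschitz.

**Assumption 3.** An actuation at $u$ returns $y$ and $\hat H$ such that

$$\|y-h(u)\|\le\sigma,\qquad \Big\|H(u)-\hat H-\begin{bmatrix}E\\0\end{bmatrix}\Big\|\le\sigma\quad\text{for some }E\in\mathcal E .$$

The known set $\mathcal E\subset\mathbb R^{p\times q}$ is nonempty, compact, and star-shaped, meaning that $t\mathcal E\subseteq\mathcal E$ for $t\in[0,1]$. The errors and $E$ may change between actuations and may depend on the inputs applied so far.

The bound on $\nabla_y\Phi$ fixes the unit of $y$. The constant $B$ will affect the probing amplitude and the admissible precision $\sigma$, but not the actuation count. As in [1], the report $\hat H$ is available at the applied input. The bounded-error model of [1] is the case where $\mathcal E$ is a norm ball and $m=\sigma=0$.

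A controller may be randomized, use its entire history, and apply any inputs. Its goal is to return $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$. We write

$$K_\varepsilon=L\Delta/\varepsilon^2,\qquad \|\mathcal E\|=\max_{E\in\mathcal E}\|E\|.$$

The symbols $c$ and $C$ denote positive universal constants.

### B. Preliminaries of Probing

Fix an accuracy $\rho>0$. An *instance* consists of a unit vector $\lambda\in\mathbb R^q$, a vector $b\in\mathbb R^p$, and a matrix $E\in\mathcal E$ with

$$\|b+E\lambda\|\le32\rho. \tag{1}$$

A *probing procedure* knows $\lambda$ and $b$, but not $E$. It submits unit vectors $x\in\mathbb R^p$, possibly at random and adaptively. Each is answered by $E^\top x$ plus an error of norm at most $\eta$, which may depend on the probes made so far.

**Definition 1.** The *probing number* $Q(\mathcal E,\rho)$ is the least $n$ for which there are an $\eta>0$ and an $n$-probe procedure that, on every instance, returns $\hat g$ with

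$$\mathbb P\big(\|\hat g-b-E\lambda\|\le\rho\big)\ge1/2 .$$

Condition (1) makes the task local: the procedure only has to reduce the uncertainty by a constant factor. This allows bounds without logarithmic losses.

Coordinate probes give $Q\le p$. The probing number is monotone in $\mathcal E$ and satisfies $Q(t\mathcal E,t\rho)=Q(\mathcal E,\rho)$. Since $\mathcal E$ is star-shaped, it is also nonincreasing in $\rho$.

## III. Design of the Gray-Box Controller

Fix $\rho$ and a procedure attaining $Q(\mathcal E,\rho)$ with tolerance $\eta$. Set $\delta=\eta/B$ and $w_0=0$. Iteration $k$ has three steps.

1. *Read the model.* Apply $w_k$, receive $y_k$ and $\hat H_k$, and compute
$$\lambda_k=\nabla_y\Phi(w_k,y_k),\qquad (b_k,b_k')=\nabla_u\Phi(w_k,y_k)+\hat H_k\lambda_k\in\mathbb R^p\times\mathbb R^m .$$

2. *Probe.* Draw $j\in\{0,1,\dots\}$ with probability $2^{-j-1}$. Run the procedure with $\lambda=\lambda_k/\|\lambda_k\|$ and $b=2^{-j}b_k$, taking any unit $\lambda$ if $\lambda_k=0$. To answer a probe $x$, apply $w_k+\delta(x,0)$, measure $y$, and return
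$$2^{-j}\|\lambda_k\|\Big(\frac{y-y_k}{\delta}-\hat H_k^\top(x,0)\Big). \tag{2}$$
From the result $\hat g$, form $g_k=(2^j\hat g,\,b_k')$.

3. *Test the step.* Apply $w'=w_k-g_k/L$ and measure $y'$. Set $w_{k+1}=w'$ if $\Phi(w',y')\le\Phi(w_k,y_k)-2\sigma$. Otherwise set $w_{k+1}=w_k$.

The random index $j$ guesses the scale of the gradient, and the last step rejects harmful guesses. Unlike the zeroth-order estimate in [1], the probes use the whole output vector and may depend on the cost gradient $\lambda_k$.

## IV. Performance Analysis and Comparison

### A. Performance Certificates

**Theorem 1.** Let Assumptions 1–3 hold with any $m\ge0$. Set $\rho=\varepsilon/8$ and $K=\lceil43K_\varepsilon\rceil$, and suppose that

$$0\le\sigma\le\min\Big\{\frac{\eta^2}{4B+2\eta},\ \frac{\rho}{(1+B)^2},\ \frac{\rho^2}{L}\Big\}. \tag{3}$$

The controller uses $K\,(Q(\mathcal E,\rho)+2)$ actuations and ensures

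$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w_k)\|\le\varepsilon .$$

A uniformly chosen iterate therefore meets the goal. Our main result is the converse.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $\mathcal E$ be any nonempty compact star-shaped set, let $\sigma>0$, and suppose that

$$K_\varepsilon\ge C,\qquad m\ge CK_\varepsilon\log(pK_\varepsilon),\qquad B\ge C\big(\sqrt{L\Delta}+L+\|\mathcal E\|(1+L/\varepsilon)\big).$$

Consider any randomized controller that makes at most

$$c\,K_\varepsilon\big(1+Q(\mathcal E,C\varepsilon)\big)$$

actuations. There is a problem satisfying Assumptions 1–3, with linear $\Phi$, on which the following event has probability at least $1/2$: every applied input and the returned point have gradient norm at least $3\varepsilon$.

When both theorems apply, the minimax actuation count $T^*$ satisfies

$$\boxed{\ c\,\frac{L\Delta}{\varepsilon^2}\big(1+Q(\mathcal E,C\varepsilon)\big)\ \le\ T^*\ \le\ C\,\frac{L\Delta}{\varepsilon^2}\big(1+Q(\mathcal E,\varepsilon/8)\big).\ } \tag{4}$$

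The hard plant has order $K_\varepsilon$ stages, and passing a stage requires solving a fresh instance of the probing problem. Random directions hide the later stages, as in [5]. A smooth weight selects the active stage, in the spirit of [13].

The closest construction is that of [6], which also gates a hidden chain by estimation tasks in a separate block of variables. Its targets are orthogonal, uniformly random directions, and its replies are scalar values. Theorem 2 must handle arbitrary target distributions, reveal an output vector and a sensitivity matrix, and keep the error in $\mathcal E$ at every input. We achieve this by letting all stages reuse the same $p$ inputs, with at most one stage active at any point.

**Remark 1 (Scope).** Like the bounds in [5] and [6], Theorem 2 concerns high-dimensional plants. Making its $m$ additional inputs uncertain can only increase the difficulty. The theorem uses pointwise sensitivity reports and does not cover a controller that knows the entire map $u\mapsto\hat H(u)$ beforehand. We do not optimize the tolerable noise level (3).

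**Remark 2 (Exact measurements).** Positive $\sigma$ is used only to extract a hard distribution from Definition 1. The lower bounds on $Q$ in Theorem 4 come from explicit distributions, so the resulting actuation bounds also hold for $\sigma=0$.

### B. Comparison with Model-Based and Model-Free Controllers

If $\|\mathcal E\|\le\varepsilon/8$, no probe is needed and (4) is the model-based rate. If $\mathcal E$ is a norm ball of radius at least a constant multiple of $\varepsilon$, then $Q=\Theta(p)$ by Theorem 4, and (4) has the model-free dimension factor. Even in this case, Theorem 1 improves the $\mathcal O(p^3\varepsilon^{-6})$ count implied by [1] to $\mathcal O(p\varepsilon^{-2})$.

With one output, the same construction answers the question of [7].

**Corollary 1.** Let $K_\varepsilon\ge C$ and let the dimension $P\ge2$ satisfy $P\ge CK_\varepsilon\log P$. Suppose that a call $(u,V)$ returns $f(u)$ and $V^\top\nabla f(u)$ exactly, at cost $1+\operatorname{rank}V$. A randomized algorithm that finds an $\varepsilon$-stationary point with probability at least $2/3$, for every $f:\mathbb R^P\to\mathbb R$ satisfying Assumption 1, has worst-case cost at least $cPK_\varepsilon$.

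## V. Structured Sensitivity Errors

### A. Deterministic Probing

The probing number has a geometric counterpart. Let $W(\mathcal E,\rho)$ be the least $n$ such that every unit $\lambda$ admits a matrix $V\in\mathbb R^{p\times n}$ with

$$E,E'\in\mathcal E,\quad (E-E')^\top V=0\quad\Longrightarrow\quad\|(E-E')\lambda\|\le\rho .$$

**Theorem 3.** For every compact star-shaped $\mathcal E$, we have $Q(\mathcal E,2\rho)\le W(\mathcal E,\rho)$. The corresponding procedure is deterministic and does not need (1). If $\mathcal E$ is convex and $\mathcal E=-\mathcal E$, then conversely

$$W(\mathcal E,\Lambda\rho)\le J\,Q(\mathcal E,\rho),\qquad J=\lfloor\log_{3/2}p\rfloor+1,\quad\Lambda=4(10\sqrt{pq})^{J+1}.$$

The integer $Q(\mathcal E,\rho)$ is constant for all small $\rho$. Two convex symmetric sets with the same span contain multiples of each other, so they have the same limiting value. Shrinking such an uncertainty set postpones the need to probe but leaves the eventual order of the cost unchanged.

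Deterministic probing also controls the performance measure used in [1]. With $W(\mathcal E,\rho/2)$ probes per iteration, the fixed choice $j=0$, and precision (3), the controller ensures

$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(w_k)\|^2\le\frac{2L\Delta}{K}+12\rho^2. \tag{5}$$

### B. Performance Certificates

We write $\asymp$ for equality up to constant factors.

**Theorem 4.** Let $0<\rho\le\bar\epsilon/32$ and $Q=Q(\mathcal E,\rho)$. In each case, $\mathcal E$ is the set of all matrices with the stated properties.

**(a) Unstructured errors.** If $\|E\|\le\bar\epsilon$, then $p/4\le Q\le p$.

**(b) Sparse errors.** If $\|E\|\le\bar\epsilon$ and each column has at most $s\le p$ nonzero entries, in unknown positions, then $s/4\le Q\le2s$.

**(c) Spatial decay.** Index the inputs and outputs by the same $D$-dimensional cubic grid, and require $|E_{ij}|\le\bar\epsilon\,\phi(\|i-j\|_\infty)$. With constants depending only on $D$ and $\alpha$,

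$$Q\asymp\begin{cases}\min\{p,\ \log^D(\bar\epsilon/\rho)\}&\text{if }\phi(t)=e^{-t},\\[2pt] \min\{p,\ (\bar\epsilon/\rho)^{D/(\alpha-D)}\}&\text{if }\phi(t)=(1+t)^{-\alpha},\ \alpha>D.\end{cases}$$

**(d) Uncertain actuator gains.** Let $E=\operatorname{diag}(\theta)M$, where $\|\theta\|_\infty\le\bar\epsilon$ and $M$ is a known matrix with nonzero rows. Define the arboricity $a_M=\max_I\lceil|I|/\operatorname{rank}M_I\rceil$, where $I$ ranges over nonempty sets of rows. For all sufficiently small $\rho$, we have $a_M/4\le Q\le a_M$.

**(e) Reciprocal errors.** If $p=q$, $\|E\|\le\bar\epsilon$, and $E=E^\top$, then $Q\le1$.

**(f) Nearly reciprocal errors.** Let $p=q$ and $\|E\|\le\bar\epsilon$. Require $E_{ij}=E_{ji}$ except on the edges of a known graph with $n_e\ge1$ edges and maximum degree $d$. With constants depending only on $d$,

$$1+Q\asymp\min\{\sqrt{n_e},\ (\bar\epsilon/\rho)^2\}.$$

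Table I combines these values with (4).

**Table I. Order of the minimax actuation count for $\varepsilon\le c\bar\epsilon$**

| Sensitivity error | $T^*$ divided by $L\Delta/\varepsilon^2$ |
|---|---|
| unstructured | $p$ |
| $s$ wrong entries per output | $s$ |
| exponential decay | $\min\{p,\log^D(\bar\epsilon/\varepsilon)\}$ |
| power-law decay | $\min\{p,(\bar\epsilon/\varepsilon)^{D/(\alpha-D)}\}$ |
| actuator gains, small $\varepsilon$ | $a_M$ |
| reciprocal | $1$ |
| reciprocal except on $n_e$ links, bounded degree | $\min\{\sqrt{n_e},(\bar\epsilon/\varepsilon)^2\}$ |

The upper bounds on $Q$ in (a)–(d) use familiar compression, coloring, and partitioning ideas [8], [9], [14]. Theorem 2 shows that repeating these constructions at every step is optimal among all controllers.

In case (e), one probe in the direction $\lambda_k$ suffices. This is the principle behind equilibrium propagation [15]. Recovering a symmetric matrix takes $p$ products [10], so a gradient can be much cheaper than an identified sensitivity. By (5), three actuations per iteration give a dimension-free $\mathcal O(1/T)$ rate under a persistent error of any size.

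Case (f) shows that this advantage degrades gradually when reciprocity is violated. Square-root savings are known for learning matrix families when both forward and adjoint products are available [11]. Here only forward products are available, and the square root is optimal at high accuracy.

## VI. Conclusion

In high dimension and with precise measurements, the actuation complexity of nonconvex gray-box feedback optimization is governed by one number attached to the uncertainty set. It counts the experiments needed to replace one adjoint computation. This gives a common scale for comparing different kinds of model information, and it identifies many regimes in which a persistently wrong model permits a dimension-free rate. Open questions include the corresponding law in fixed dimension, under substantial measurement noise, and for models that are known globally.

## References

[1] Z. He, S. Bolognani, M. Muehlebach, and F. Dörfler, "Gray-box nonlinear feedback optimization," arXiv:2404.04355, 2024.

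[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[3] M. Picallo, L. Ortmann, S. Bolognani, and F. Dörfler, "Adaptive real-time grid operation via online feedback optimization with sensitivity estimation," *Electr. Power Syst. Res.*, 2022.

[4] E. M. Chayti, A. Mirrokni, and M. Jaggi, "Partially informed stochastic optimization via zeroth-order residual tracking," arXiv:2610.13871, 2026.

[5] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[6] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[7] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[8] A. Curtis, M. Powell, and J. Reid, "On the estimation of sparse Jacobian matrices," *J. Inst. Math. Appl.*, 1974.

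[9] A. Frommer, C. Schimmel, and M. Schweitzer, "Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions," *SIAM J. Matrix Anal. Appl.*, 2021.

[10] D. Halikias and A. Townsend, "Structured matrix recovery from matrix-vector products," arXiv:2212.09841, 2022.

[11] N. Amsel et al., "Query efficient structured matrix learning," arXiv:2507.19290, 2025.

[12] D. Halikias, M. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

[13] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards B*, 1965.

[15] B. Scellier and Y. Bengio, "Equilibrium propagation: Bridging the gap between energy-based models and backpropagation," *Front. Comput. Neurosci.*, 2017.

[16] J. Traub, G. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

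[17] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, 2007.

## Appendix

### A. Auxiliary Lemmas

Let $\lambda$ be a unit vector, let $b\in\mathbb R^p$, and let $\mu$ be a distribution on $\mathcal E$ under which $\|b+E\lambda\|\le33\rho$. Draw $E\sim\mu$ and answer each probe $x$ by $E^\top x+\eta\xi$, with a fresh $\xi$ uniform in the unit ball of $\mathbb R^q$. We call $(\lambda,b,\mu)$ *$(n,\rho,\eta)$-hard* if every $n$-probe procedure estimates $b+E\lambda$ within $3\rho/4$ with probability at most $2/3$.

**Lemma 1.** If $n<Q(\mathcal E,\rho)$, then an $(n,\rho,\eta)$-hard triple exists for every $\eta>0$.

*Proof.* Suppose that none exists. Choose $\tau>0$ with $\tau(2+\|\mathcal E\|)\le\rho/4$ and $2nq\tau/\eta\le1/10$. Take finite $\tau$-nets of $\mathcal E$, of the unit sphere in $\mathbb R^q$, and of the ball of radius $32\rho+\|\mathcal E\|$ in $\mathbb R^p$.

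Fix net points $\lambda'$ and $b'$. Let $\mathcal N$ contain the net matrices $E'$ with $\|b'+E'\lambda'\|\le33\rho$. The vectors of success probabilities of randomized procedures form a convex subset of $[0,1]^{\mathcal N}$. If this set missed the orthant where all coordinates exceed $3/5$, a separating hyperplane would give a hard distribution on $\mathcal N$. Hence one procedure succeeds with probability above $3/5$ for every $E'\in\mathcal N$.

Now take an instance $(\lambda,b,E)$ whose answers have errors at most $\tau$. Round $\lambda$ and $b$ to net points and run the corresponding procedure, adding a fresh $\eta\xi$ to every answer. The net point $E'$ nearest to $E$ satisfies

$$\|b'+E'\lambda'-b-E\lambda\|\le\rho/4,$$

so $E'\in\mathcal N$.

Given the past, each modified answer is uniform on a ball of radius $\eta$ whose center is within $2\tau$ of $E'^\top x$. Its law is within total variation distance $2q\tau/\eta$ of the law of $E'^\top x+\eta\xi$. Over $n$ probes, the success probability drops by at most $1/10$. We obtain accuracy $\rho$ with probability at least $1/2$, which contradicts $n<Q(\mathcal E,\rho)$. ∎

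The next two lemmas use exact answers and two standard facts about Gaussian variables.

First, suppose that a Gaussian matrix $X$ is probed adaptively. Given the procedure's random seed and a transcript with probe matrix $V$, the matrix $X$ is Gaussian, with the covariance it would have given $X^\top V$ for that fixed $V$. This follows by conditioning on one answer at a time [16].

Second, let $Z$ be a Gaussian vector with covariance eigenvalues $\varsigma_i^2$. Markov's inequality applied to $\exp(-\tau\|Z-g\|^2/2)$ gives, for all $g$ and $\tau>0$,

$$\mathbb P(\|Z-g\|\le\rho)\le e^{\tau\rho^2/2}\prod_i(1+\tau\varsigma_i^2)^{-1/2}. \tag{6}$$

**Lemma 2.** Let $\lambda$ be a unit vector and $I$ a set of $s$ input indices. Let $\zeta\mapsto E(\zeta)$ be a linear map on vectors supported on $I$, with $E(\zeta)\lambda=\zeta$. Suppose that $E(\zeta)\in\mathcal E$ whenever $\|\zeta\|_\infty\le32\rho/\sqrt s$, and that each map $\zeta\mapsto E(\zeta)^\top x$ has rank at most $r$. Then $Q(\mathcal E,\rho)>s/(4r)$.

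*Proof.* Set $b=0$ and $w=32\rho/\sqrt s$, and consider $n\le s/(4r)$ probes. If $\zeta\sim\mathcal N(0,w^2I_s)$, its posterior has variance $w^2$ in $s'\ge3s/4$ orthogonal directions. By (6) with $\tau=s'/\rho^2$, the success probability is at most

$$\big(e\rho^2/(s'w^2)\big)^{s'/2}\le(e/768)^{3s/8}.$$

The uniform distribution on $[-w,w]^s$ is supported on instances. Its density is at most $(\pi e/2)^{s/2}$ times the Gaussian density. Under this distribution, the success probability is at most $(\pi e/2)^{s/2}(e/768)^{3s/8}<1/2$. ∎

**Lemma 3.** Let $X$ be a centered Gaussian matrix and $\lambda$ a unit vector. Suppose that $\mathbb P(X\in\mathcal E)\ge3/4$, that $\mathbb E\|X\lambda\|^2\le100\rho^2$, and that

$$\operatorname{tr}\operatorname{Cov}(X\lambda\mid X^\top V)\ge32\rho^2\quad\text{for all }V\in\mathbb R^{p\times n}.$$

Then $Q(\mathcal E,\rho)>n$.

*Proof.* Take $b=0$. By (6) with $\tau=1/\rho^2$, the success probability is at most $\sqrt{e/33}<0.29$. The event $\{X\in\mathcal E,\ \|X\lambda\|\le32\rho\}$ has probability at least $3/4-100/1024>0.65$. Conditioned on this event, the success probability is below $1/2$. ∎

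Both proofs produce $(n,\rho,0)$-hard triples.

### B. Proof of Theorem 1

Let $E_k$ be the error matrix in step 1. Assumptions 2 and 3 and the bound (3) give

$$\|\nabla f(w_k)-(b_k+E_k\lambda_k,\ b_k')\|\le(1+B+B^2)\sigma\le\rho. \tag{7}$$

The matrix $E=2^{-j}\|\lambda_k\|E_k$ belongs to $\mathcal E$, and $b+E\lambda=2^{-j}(b_k+E_k\lambda_k)$. The answer (2) differs from $E^\top x$ by at most $B\delta/2+2\sigma/\delta+\sigma\le\eta$.

Measured costs are within $\sigma$ of true costs. Step 3 therefore never increases $f$, and it accepts every step that decreases $f$ by at least $4\sigma$. By smoothness,

$$f(w_k)-f(w_k-g_k/L)\ge\frac{\|\nabla f(w_k)\|^2-\|g_k-\nabla f(w_k)\|^2}{2L}. \tag{8}$$

Put $a_k=\|\nabla f(w_k)\|$ and suppose that $a_k\ge4\rho$. Choose $j\ge0$ with $2^{j+2}\rho\le a_k<2^{j+3}\rho$. For this $j$, (7) gives $\|b+E\lambda\|\le9\rho$, so (1) holds. This index is drawn and the procedure succeeds with conditional probability at least $2^{-j-2}\ge\rho/a_k$. In that event,

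$$\|g_k-\nabla f(w_k)\|\le(2^j+1)\rho\le a_k/2 .$$

By (8), the decrease is at least $3a_k^2/(8L)\ge4\sigma$, so the step is accepted.

For every value of $a_k$, the conditional expected decrease is thus at least $3\rho(a_k-4\rho)/(8L)$. Summing over $k$ gives

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,a_k\le4\rho+\frac{8L\Delta}{3\rho K}\le\varepsilon .$$

For (5), the deterministic procedure with $j=0$ always gives $\|g_k-\nabla f(w_k)\|\le2\rho$. Step 3 ensures $f(w_{k+1})\le f(w_k-g_k/L)+4\sigma$. Each iteration then decreases $f$ by at least $(a_k^2-12\rho^2)/(2L)$, and summation proves (5). ∎

### C. Proof of Theorem 2

**Step 1: The objective.** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Fix a smooth nondecreasing function $A$ that vanishes on $[-\frac12,\frac12]$, has a compactly supported derivative, and satisfies $A'(x)\ge1$ for $1\le|x|\le3$.

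On any Euclidean space, define

$$c_R(x)=\chi(\|x\|/R-1),\qquad\pi_R(x)=c_R(x)\,x,\qquad\gamma(x)=\chi(2\|x\|-1).$$

Then $\|\pi_R\|\le2R$, $\|D\pi_R\|\le C_\pi$, and $\|D^2\pi_R\|\le C_\pi/R$ for a universal $C_\pi$. Let $\psi_R\ge0$ be the Huber function: $\psi_R(0)=0$, and $\nabla\psi_R(x)$ is the projection of $x$ onto the ball of radius $R$.

Set $R_0=66C_\pi+2$, and choose $\kappa\in(0,\frac14]$ with $\kappa\sup\|\nabla\gamma\|\le\frac14$. Given $G_1,\dots,G_N\in\mathbb R^p$ with $\|G_t\|\le66$, define for $s\in\mathbb R^N$ and $v\in\mathbb R^p$

$$\omega_t(s)=\chi(|s_t|-1)\ \chi\Big(\sum_{j<t}\chi(|s_j|-2)^2\Big),$$

$$\Gamma(s,v)=\sum_{t=1}^N\omega_t(s)\big[G_t^\top\pi_{R_0}(v)-\kappa s_t\,\gamma(v+G_t)\big].$$

At a given $s$, each $\omega_t$ vanishes together with its derivatives unless $t$ is the first index with $|s_t|<2$. Thus at most one term is active.

Where the inner sum in $\omega_t$ is at most $1$, its squared gradient norm is at most $4\sup|\chi'|^2$. Its Hessian is diagonal and bounded. It follows that $\omega_t$, $\Gamma$, and their first two derivatives are bounded by a universal constant $C_0$.

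Let $U\in\mathbb R^{m\times N}$ have orthonormal columns $U_j$. For $z\in\mathbb R^m$, put $s=U^\top\pi_R(z)$ and

$$F(v,z)=\psi_{R_0}(v)+\frac\kappa6\psi_R(z)-(C_0+1)\sum_{j=1}^NA(s_j)+\Gamma(s,v).$$

The last two terms have a $z$-gradient of norm at most $C\sqrt N$, whatever the value of $R$. Choose $R=C_1\sqrt N$ with a universal $C_1\ge1$ so large that $\kappa R/6$ exceeds this bound by at least $1$. The chain rule bounds the Hessian of these two terms by $C+C\sqrt N/R$. Hence, for a universal $C_2\ge1$,

$$F\text{ is }C_2\text{-smooth},\qquad F(0)-\inf F\le C_2N,\qquad\|\nabla F\|\le C_2\sqrt N. \tag{9}$$

**Step 2: The gradient is large before the last stage.** We claim that

$$|s_N|<3\quad\Longrightarrow\quad\|\nabla F(v,z)\|\ge\kappa/2. \tag{10}$$

If $\|z\|>R$, the choice of $R$ gives $\|\nabla_zF\|\ge1$. Otherwise, let $t$ be the first index with $|s_t|<3$. Then

$$U_t^\top\nabla_zF=\frac\kappa6s_t-(C_0+1)A'(s_t)+\partial_{s_t}\Gamma. \tag{11}$$

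If $|s_t|\ge1$, this is at most $\kappa/2-1$, which proves the claim. If $|s_t|<1$, only term $t$ is active, with $\omega_t=1$ and $\partial_{s_t}\omega_t=0$. Three cases remain.

- If $\|v+G_t\|\le\frac12$, then $\partial_{s_t}\Gamma=-\kappa$, so (11) is at most $-\kappa/2$.
- If $\|v+G_t\|>\frac12$ and $\|v\|\le R_0$, then $\nabla_vF=v+G_t-\kappa s_t\nabla\gamma(v+G_t)$ has norm at least $\frac14$.
- If $\|v\|>R_0$, then $\|\nabla_vF\|\ge R_0-66C_\pi-\frac14\ge1$.

This proves (10).

**Step 3: The plant and its model.** Set

$$\rho=12\varepsilon/\kappa,\qquad a=\rho/2,\qquad\ell=C_2a/L,\qquad N=\lfloor L\Delta/(C_2a)^2\rfloor .$$

The assumption $K_\varepsilon\ge C$ ensures $N\ge25$ and $N\asymp K_\varepsilon$.

Let $n=\max\{Q(\mathcal E,\rho)-1,0\}$, and let $\eta\in(0,\rho/500]$ be small, as specified below. If $n\ge1$, take an $(n,\rho,\eta)$-hard triple $(\lambda,b,\mu)$ from Lemma 1. If $n=0$, take any unit $\lambda$, set $b=0$, and let $\mu$ be the point mass at $0$.

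Draw $E_1,\dots,E_N$ independently from $\mu$ and set $G_t=(b+E_t\lambda)/a$, so that $\|G_t\|\le66$. Draw $U$ independently and uniformly.

Write the inputs as $u=\ell(v,z)$, and take gradients of the auxiliary functions below with respect to $(v,z)$. Define

$$\varphi_t=\omega_t(s)\,c_{R_0}(v)\in[0,1],\qquad \Psi=aF-\sum_t\varphi_t\,\lambda^\top E_t^\top v .$$

Thus $\Psi$ is $aF$ with each term $aG_t^\top\pi_{R_0}(v)$ replaced by $b^\top\pi_{R_0}(v)$. It depends on $E_t$ only through $\gamma(v+G_t)$. The plant and the cost are

$$h(u)=\ell\sum_t\varphi_tE_t^\top v+\ell\,\Psi\lambda,\qquad\Phi(u,y)=\lambda^\top y .$$

Then $f(u)=a\ell F(v,z)$, and (9) gives Assumption 1. The identity

$$h=f\lambda+\ell(I-\lambda\lambda^\top)\sum_t\varphi_tE_t^\top v$$

shows that $\|H\|\le C(\sqrt{L\Delta}+\|\mathcal E\|)$ and that $H$ is $CL(1+\|\mathcal E\|/\varepsilon)$-Lipschitz. Assumption 2 follows.

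At each actuation, draw a fresh $\xi$ uniformly from the unit ball and put $e_t=E_t^\top v+\eta\|v\|\xi$. The reply is

$$y=\ell\sum_t\varphi_te_t+\ell\,\Psi\lambda,\qquad\hat H=\sum_t\nabla\varphi_t\,e_t^\top+\nabla\Psi\,\lambda^\top. \tag{12}$$

At most one $\varphi_t$ is active, and all of them vanish for $\|v\|\ge2R_0$. Therefore

$$\|y-h(u)\|\le C\ell\eta,\qquad\Big\|H(u)-\hat H-\sum_t\varphi_t\begin{bmatrix}E_t\\0\end{bmatrix}\Big\|\le C\eta .$$

Moreover, $\sum_t\varphi_tE_t\in\mathcal E$ because $\mathcal E$ is star-shaped. Choosing $\eta$ with $C(1+\ell)\eta\le\sigma$ gives Assumption 3. If an $(n,\rho,0)$-hard triple is available, we may take $\eta=\sigma=0$, which justifies Remark 2.

**Step 4: An auxiliary run.** Let the controller make $T$ actuations, where $T+1\le N(n+1)/6$. Treat its returned point as input number $T+1$, and let it repeat this input afterward.

We run the controller against an auxiliary environment with a stage counter $t$, initially $1$. An input is a *hit* if $\|v+G_t\|<1$.

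- After a hit, the environment replies by (12) for the construction with only the first $t$ stages, keeping all constants and radii unchanged. It then increases $t$ by one.
- After any other input, it replies in the same way but with $U_t$ replaced by zero, and it keeps $t$.

The run ends after the $N$th hit. A reply to a hit depends on the random plant only through $U_1,\dots,U_t$ and $E_1,\dots,E_t$. Any other reply depends on it only through $U_1,\dots,U_{t-1}$, $E_1,\dots,E_{t-1}$, and $e_t$, because setting $U_t=0$ removes the term $s_t\gamma(v+G_t)$.

Call an input *regular* if $|s_j|<\frac12$ for all $j\ge t$. At a regular input, the auxiliary and true replies agree. Indeed, the terms $A(s_j)$ with $j\ge t$ and the weights $\omega_j$ with $j>t$ vanish nearby, so truncation changes nothing. The only remaining dependence on $s_t$ is through $s_t\gamma(v+G_t)$. This product and its gradient vanish unless the input is a hit.

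**Step 5: All inputs are regular with probability at least $3/4$.** Fix a time and an index $j$. In the auxiliary run, the event that the counter is at most $j$ depends on $U$ only through $U_1,\dots,U_{j-1}$. On this event, the same is true of the current input.

Given these columns, $U_j$ is uniform on the unit sphere of a subspace of dimension greater than $m-N$. Since $\|\pi_R(z)\|\le2R$, spherical concentration bounds the conditional probability of $|s_j|\ge\frac12$ by $2\exp(-(m-N)/(32R^2))$.

We have $T+1\le Np$. By a union bound, the probability that one of the first $T+1$ inputs is irregular is at most

$$2N^2p\,\exp\Big(-\frac{m-N}{32C_1^2N}\Big)\le\frac14,$$

where the last inequality uses the assumption on $m$.

**Step 6: Many stages are long.** Condition on $U$, the controller's seed, and all matrices and noise used before stage $t$. Then $E_t$ still has law $\mu$. We claim that stage $t$ ends within $n$ actuations with conditional probability at most $2/3$. This is immediate for $n=0$.

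For $n\ge1$, a probing procedure can simulate the first $n$ actuations of the stage, always giving the reply for a non-hit. It obtains $e_t$ by probing $v/\|v\|$ and multiplying the answer by $\|v\|$. If $v=0$, it sets $e_t=0$. The simulated inputs agree with those of the auxiliary run up to and including the first hit.

Among the simulated inputs with $\|v\|\le67$, the procedure selects a minimizer $\hat v$ of

$$\|v\|^2+\frac2a\big(b^\top v+\lambda^\top e_t\big).$$

If there is no such input, it sets $\hat v=0$. The score differs from $\|v+G_t\|^2-\|G_t\|^2$ by at most $134\eta/a\le0.6$. If a hit occurs, then $\|\hat v+G_t\|^2<1+1.2<9/4$. In that case $-a\hat v$ is within $3\rho/4$ of $b+E_t\lambda$. Hardness of the triple proves the claim.

Count a stage that never starts or never ends as infinitely long. The number of stages lasting at least $n+1$ actuations then stochastically dominates a binomial variable with parameters $N$ and $1/3$. By Hoeffding's inequality, it exceeds $N/6$ with probability at least $1-e^{-N/18}\ge3/4$. In that event, the counter is at most $N$ at each of the first $T+1$ inputs.

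With probability at least $1/2$, the events of Steps 5 and 6 both occur. The true and auxiliary runs then coincide, and $|s_N|<\frac12$ at all $T+1$ inputs. By (10), each of them has $\|\nabla f\|\ge a\kappa/2=3\varepsilon$. By averaging, the probability bound also holds for some fixed realization of $U,E_1,\dots,E_N$.

Finally, $N\asymp K_\varepsilon$, $n+1\ge(1+Q(\mathcal E,\rho))/2$, and $Q$ is nonincreasing in its second argument. The theorem follows. ∎

### D. Proof of Corollary 1

Take $q=1$, $\lambda=1$, $p=\lfloor P/2\rfloor$, and $m=P-p$. Let $\mu$ be uniform on the cube of Lemma 2 with $s=p$ and $E(\zeta)=\zeta$. This gives an $(n,\rho,0)$-hard triple with $n=\lfloor p/4\rfloor$. Use it in Appendix C with $\eta=0$, so that

$$f=y,\qquad\nabla f=\hat H+\sum_t\varphi_t\,(E_t,0).$$

In stage $t$, the auxiliary reply to a non-hit call $(u,V)$ depends on $E_t$ only through $E_t^\top v$ and $V^\top(E_t,0)$. It can be simulated with $1+\operatorname{rank}V$ probes.

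Step 6 therefore holds when the length of a stage is measured by its total cost. Steps 4 and 5 are unchanged, since every call costs at least one. An algorithm with cost at most $N(n+1)/6-1$ fails with probability at least $1/2$. ∎

### E. Proof of Theorem 3

The case $\mathcal E=\{0\}$ is trivial, so assume $\|\mathcal E\|>0$.

*First inequality.* Take a finite $\rho/(4\|\mathcal E\|)$-net of the unit sphere. For each net point $\lambda'$, take a matrix $V$ from the definition of $W(\mathcal E,\rho)$, with unit columns. By compactness, there is a common $\eta>0$ with the following property: if $E,E'\in\mathcal E$ and $\|(E-E')^\top x\|\le3\eta$ for all columns $x$ of $V$, then $\|(E-E')\lambda'\|\le3\rho/2$.

Given $\lambda$, use the probes of its nearest net point. From a finite $\eta$-net of $\mathcal E$, select a matrix $E'$ that matches every answer within $2\eta$. Such a matrix exists. The estimate $b+E'\lambda$ has error at most $3\rho/2+\rho/2=2\rho$.

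*Second inequality.* Let $S=\operatorname{span}\mathcal E$, $k=\dim S\le pq$, and $n=Q(\mathcal E,\rho)$. By John's theorem, there is a Euclidean norm $|\cdot|$ on $S$ such that $\mathcal E$ contains the unit ball and lies in the ball of radius $\sqrt k$. Fix a unit $\lambda$ and put $\mathcal TE=E\lambda$.

*Claim.* Suppose that $\mathcal T$, restricted to a subspace $S'\subseteq S$, has exactly $r\ge1$ singular values above $\theta\ge20\rho$. Then there is $V\in\mathbb R^{p\times n}$ such that its restriction to $S''=\{E\in S':E^\top V=0\}$ has fewer than $2r/3$ singular values above $10\sqrt k\,\theta$.

To prove the claim, write $E=E_1+E_2$, where $E_1$ lies in the span of the leading $r$ right singular vectors and $E_2$ lies in the span of the others. Define

$$\|E\|_*^2=\frac{r}{96\rho^2}\|\mathcal TE_1\|^2+\frac{k\theta^2}{\rho^2}|E_2|^2 ,$$

and let $X$ be a standard Gaussian element of $(S',\|\cdot\|_*)$. Then

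$$\mathbb E\|\mathcal TX\|^2\le97\rho^2,\qquad\mathbb E|X|^2\le97\rho^2/\theta^2\le1/4 .$$

In particular, $\mathbb P(X\in\mathcal E)\ge3/4$. By Lemma 3, some $V$ leaves a conditional covariance of trace less than $32\rho^2$.

This trace is the sum of the squared singular values of $\mathcal T$ on $(S'',\|\cdot\|_*)$. Fewer than $2r/3$ of these squares exceed $48\rho^2/r$. Hence, on a subspace of $S''$ of codimension less than $2r/3$,

$$\|\mathcal TE\|^2\le\frac{48\rho^2}{r}\|E\|_*^2\le\frac12\|\mathcal TE\|^2+48k\theta^2|E|^2 .$$

The second inequality uses the orthogonality of $\mathcal TE_1$ and $\mathcal TE_2$. On this subspace, $\|\mathcal TE\|\le10\sqrt k\,\theta|E|$. The Courant–Fischer theorem proves the claim.

Start with $S'=S$, $\theta=20\rho$, and $r\le p$. After at most $J$ applications of the claim, no singular value exceeds $20(10\sqrt k)^J\rho$. This takes at most $Jn$ probes. Since $|E-E'|\le2\sqrt k$ for $E,E'\in\mathcal E$, the result follows. ∎

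### F. Proof of Theorem 4

For the upper bounds we use Theorem 3, writing $Z=E-E'$ for a difference that satisfies $Z^\top V=0$.

**Cases (a) and (b).** Apply Lemma 2 with $E(\zeta)=\zeta\lambda^\top$ and $r=1$, on $p$ or $s$ inputs, respectively. These matrices have norm at most $32\rho\le\bar\epsilon$.

For the upper bound in (b), take a $p\times2s$ Vandermonde matrix $V$ with distinct nodes. Any $2s$ or fewer of its rows are independent. Each column of $Z$ has at most $2s$ nonzero entries, so $Z=0$.

**Case (c).** Color the grid by residues modulo $2r+1$ in each coordinate, and probe the indicators of the at most $(2r+1)^D$ color classes. Let

$$\tau(r)=\sum_{l\in\mathbb Z^D,\ \|l\|_\infty>r}\phi(\|l\|_\infty).$$

If $\|i-j\|_\infty\le r$, then $Z_{ij}=-\sum_{i'}Z_{i'j}$, where $i'$ runs over the other points with the color of $i$. All these points are farther than $r$ from $j$. Distinct offsets $i-j$ of length at most $r$ lie in distinct residue classes.

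Thus the near entries of $Z$ are dominated by a convolution kernel of total mass at most $2\bar\epsilon\tau(r)$, and so are the far entries. All absolute row and column sums of $Z$ are at most $4\bar\epsilon\tau(r)$, which also bounds $\|Z\|$. The two decay laws give $\tau(r)=\mathcal O(e^{-r/2})$ and $\tau(r)=\mathcal O(r^{D-\alpha})$. Choosing $r$ with $4\bar\epsilon\tau(r)\le\rho/2$, and recalling $Q\le p$, proves the upper bounds.

For the lower bounds, let $I$ be a subcube of side $r$, let $\lambda=r^{-D/2}\mathbf 1_I$, and set $E(\zeta)=\zeta\lambda^\top$. Lemma 2 gives $Q>r^D/4$ provided that

$$32\rho/r^D\le\bar\epsilon\,\phi(r-1).$$

Take $r=1+\lfloor\log(\bar\epsilon/(32\rho))\rfloor$ or $r=\lfloor(\bar\epsilon/(32\rho))^{1/(\alpha-D)}\rfloor$, respectively, capped at the side length of the grid.

**Case (d).** Edmonds' theorem [14] states that a finite family of vectors can be partitioned into $k$ linearly independent sets if and only if every subfamily has size at most $k$ times its rank. Partition the rows $M_i$ into $a_M$ such sets and probe their indicators. The answers $\sum_i\theta_iM_i^\top$, with one sum per set, determine $\theta$.

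For the lower bound, take a maximizing set $I$ and a unit $\lambda$ with $M_i\lambda\ne0$ for all $i$. Set $\theta_i=\zeta_i/(M_i\lambda)$ on $I$ and $\theta_i=0$ elsewhere. For small $\rho$, Lemma 2 applies with $r=\operatorname{rank}M_I$. It gives $4Q>|I|/r$, and hence $4Q\ge a_M$.

**Case (e).** Take $V=\lambda$. Then $Z\lambda=Z^\top\lambda=0$.

**Case (f), upper bound of order $\sqrt{n_e}$.** Partition the vertices greedily, closing a class as soon as its total degree reaches $\sqrt{n_e}$. There are at most $2\sqrt{n_e}+1$ classes, each of total degree at most $n'=\lfloor\sqrt{n_e}+d\rfloor$.

Probe the restriction $\lambda^{(i)}$ of $\lambda$ to each class. Also probe the columns of a $p\times n'$ Vandermonde matrix $V_0$ with distinct nodes. Since $Z^\top\lambda^{(i)}=0$ and $Z^\top V_0=0$,

$$V_0^\top(Z-Z^\top)\lambda^{(i)}=0 .$$

The vector $(Z-Z^\top)\lambda^{(i)}$ is supported on the at most $n'$ neighbors of the class, so it vanishes. Summing over the classes gives $Z\lambda=Z^\top\lambda=0$. Therefore $Q\le3\sqrt{n_e}+d+1$.

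**Case (f), upper bound of order $(\bar\epsilon/\rho)^2$.** Probe $\lambda$ and, after normalization, $n$ independent random sign vectors $x$. As in diagonal estimation [17], the average of $x_i(E^\top x)_j$ estimates $E_{ij}$ without bias and with variance at most $\bar\epsilon^2/n$. Insert these estimates into

$$E\lambda=E^\top\lambda+(E-E^\top)\lambda ,$$

using only the entries on edges. By the Cauchy–Schwarz inequality, the mean squared error is at most $4d^2\bar\epsilon^2/n$.

For $n\ge32d^2\bar\epsilon^2/\rho^2$, the error is at most $\rho/2$ with probability at least $1/2$. The estimate is linear in the answers with bounded coefficients, so a sufficiently small tolerance $\eta$ adds at most $\rho/2$.

**Case (f), lower bound.** Let $n\ge1$ satisfy

$$\nu:=4n(n+1)\le n_e/(2d),\qquad192\rho\sqrt n\le\bar\epsilon .$$

If no such $n$ exists, the claimed order is bounded by a constant depending on $d$, and there is nothing to prove. It suffices to show that $Q>n$.

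The graph contains a matching of size $\nu$. Arrange its endpoints in two blocks, and on these blocks set

$$X=\begin{bmatrix}0&Y+\operatorname{diag}\theta\\Y^\top&0\end{bmatrix},\qquad Y=Y_0\Big(I-\frac{\mathbf 1\mathbf 1^\top}{\nu}\Big),\qquad\lambda=\Big(0,\frac{\mathbf 1}{\sqrt\nu}\Big).$$

All other entries are zero. Here $\theta\sim\mathcal N(0,100\rho^2I_\nu)$, and $Y_0$ is an independent matrix with independent centered Gaussian entries of variance $t^2=400n\rho^2/(3\nu)$.

The matrix $X$ is symmetric off the matching. Also $X\lambda=(\theta/\sqrt\nu,0)$, so $\mathbb E\|X\lambda\|^2=100\rho^2$. Standard Gaussian bounds give

$$\mathbb E\|X\|\le2t\sqrt\nu+10\rho\sqrt{2\log(2\nu)}\le48\rho\sqrt n\le\bar\epsilon/4 .$$

Hence $\mathbb P(X\in\mathcal E)\ge3/4$.

Fix $V\in\mathbb R^{p\times n}$, with blocks $V_1$ and $V_2$ on the two sets of endpoints. Let $P_1$ be the orthogonal projector onto the columns of $V_1$. Let $P_2$ be the orthogonal projector onto the columns of $V_2$ together with $\mathbf 1$. The answers $YV_2$ and $(Y+\operatorname{diag}\theta)^\top V_1$ are determined by

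$$Y_0P_2,\qquad P_1\operatorname{diag}(\theta)P_2,\qquad P_1(Y_0+\operatorname{diag}\theta)(I-P_2).$$

Conditioning on all three matrices can only reduce the covariance of $\theta$.

- The first is independent of $\theta$ and of the other two.
- The second imposes at most $n(n+1)=\nu/4$ linear constraints on $\theta$. It leaves a subspace of dimension $\nu'\ge3\nu/4$.
- The third observes a linear function of $\theta$ in white noise of variance $t^2$. The squared Hilbert–Schmidt norm of this function is at most $\operatorname{tr}P_1\le n$.

On the remaining subspace, the posterior precision of $\theta$ therefore has trace at most

$$\frac{\nu'}{100\rho^2}+\frac n{t^2}\le\frac{\nu'}{50\rho^2}.$$

By the arithmetic-harmonic mean inequality, the posterior covariance has trace at least $50\rho^2\nu'$. It follows that

$$\operatorname{tr}\operatorname{Cov}(X\lambda\mid X^\top V)\ge50\rho^2\nu'/\nu>32\rho^2 .$$

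Lemma 3 gives $Q>n$. ∎
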